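# Worst-Shape Asymptotic Gains for Wave Systems With Kelvin-Voigt Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how strongly a body made of a given material can amplify a bounded motion of its boundary when its shape is free. The model is the scalar wave equation on a bounded Lipschitz domain in $\mathbb R^n$, with constant Kelvin-Voigt coefficient $\sigma>0$, constant viscous coefficient $\mu\ge0$ and a Dirichlet disturbance. For $0<\mu\sigma\le1$, the supremum of the sup-norm asymptotic gain over convex domains is of order $(\mu\sigma)^{-(n+1)/4}$. For $n\ge2$, the supremum over all domains is of order $(\mu\sigma)^{-(n+2)/4}$. The upper and lower bounds agree up to constants depending only on $n$, and we also find the exponents for the mean $L^p$ norms, $2\le p<\infty$. For $n\ge2$, amplification is impossible for every shape exactly when $\mu\sigma\ge1$. Finally, we show that on thin rectangles sinusoidal inputs underestimate the sup-norm gain by a factor which is unbounded as $\mu\sigma\to0$.

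## 1. Introduction

The asymptotic gain of a linear system is the largest long-time response to an input of unit amplitude. It is one of the basic quantities of Input-to-State Stability (ISS) theory (see [15,19]). For a vibrating structure, the gain in the spatial sup norm is the largest displacement that a unit motion of the support can produce.

For a string with Kelvin-Voigt damping $\sigma$ and viscous damping $\mu$, Karafyllis and Krstic [12] obtained a sup-norm estimate when $2<2\mu\sigma+\sigma^2\pi^2$. Karafyllis, Kontorinaki and Krstic [11] sharpened it, bounded the $L^2$ gain for all coefficients, and derived lower bounds from sinusoidal inputs. They found that the sup-norm gain equals $1$ when $\mu\sigma=1$, and they left open whether it is always finite. Strings with other boundary conditions are treated in [13,21], and abstract ISS results for parabolic boundary control systems are reviewed in [17].

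Several other works concern related estimates. Operator-independent ultimate bounds in Hilbert norms, for viscous damping and distributed forcing, are studied in [9]. Maximum principles for viscoelastic slabs and for the telegraph equation on tori appear in [7,14]. Estimates in $L^1$ and $L^\infty$ for Kelvin-Voigt waves in the whole space are given in [18]. These works do not consider the dependence of a boundary gain on the domain.

The product $\mu\sigma$, which recurs in the results of [11], is unchanged by a rescaling of space and time. It is thus a property of the material alone, and one may ask *how large a gain this material permits, whatever the size and shape of the body*. We study

$$u_{tt}=\Delta u+\sigma\Delta u_t-\mu u_t\quad\text{in }(0,+\infty)\times\Omega,\tag{1}$$

$$u(t,x)=d(t,x)\quad\text{for }t\ge0,\ x\in\partial\Omega,\tag{2}$$

where $\sigma>0$, $\mu\ge0$ are constants and $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain. Our results are the following.

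- The sup-norm gain is always finite, and it is bounded independently of $\Omega$ when $\mu>0$ (Theorems 2.2 and 2.3). For $n=1$ this settles the question left open in [11].
- For $n\ge2$, the gain equals $1$ for every $\Omega$ if and only if $\mu\sigma\ge1$ (Theorem 2.3).
- For $0<\mu\sigma\le1$, the worst sup-norm gain is of order $(\mu\sigma)^{-(n+1)/4}$ among convex domains and, if $n\ge2$, of order $(\mu\sigma)^{-(n+2)/4}$ among all domains (Corollary 3.3). For small $\mu\sigma$, the latter order is reached by moving the whole boundary rigidly at one frequency (Theorem 3.2).
- On rectangles, with $0<\mu\sigma\le1$, sinusoidal inputs give a sup-norm gain of order at most $(\mu\sigma)^{-1/2}$, although the true gain can be of order $(\mu\sigma)^{-3/4}$ (Theorem 3.4).

For the upper bounds we write the impulse response as two heat flows plus a remainder. The remainder is estimated by the finite propagation speed method of [3]. The exponent $n/2$ that this method produces is familiar from spectral multiplier theory [2,8], and we lower it to $(n-1)/2$ for harmonic functions on convex domains. For the lower bound among all domains, we enclose a small cavity in a quarter-wave mirror, a standard optical device [1], and surround it by a large collector. The homogenization theorem of [6] then turns this design into a perforated domain.

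Section 2 defines the gains and states the upper bounds. Section 3 states the lower bounds and the resulting sharp orders. Section 4 contains the proofs, Section 5 illustrates the statements, and Section 6 lists some remaining questions.

**Notation.**

* $\mathbb R_+:=[0,+\infty)$, and $u[t]$ is the profile $u(t,\cdot)$. A dot denotes a time derivative.
* A *body* is a bounded connected open set $\Omega\subset\mathbb R^n$ with Lipschitz boundary. Its volume is $|\Omega|$.
* $\|\cdot\|_p$ is the $L^p$ norm, $\langle\cdot,\cdot\rangle$ is the $L^2$ scalar product, and $[f]_p:=|\Omega|^{-1/p}\|f\|_p$ is the mean $L^p$ norm. Throughout, $p\in[2,\infty]$ and $\alpha:=\frac12-\frac1p$.
* $A=A_\Omega$ is $-\Delta$ with Dirichlet conditions. Its eigenvalues are $\lambda_1\le\lambda_2\le\dots$, with orthonormal eigenfunctions $\phi_j$. The harmonic extension of $f\in C^0(\partial\Omega)$ is $Pf$.
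* $c,C$ are positive constants which may change from line to line. They depend only on $n$ unless stated otherwise. We write $X\asymp Y$ for $cY\le X\le CY$.

## 2. Upper Bounds Valid for Every Shape

*2.1. Background*

A disturbance is a bounded function $d\in C^2(\mathbb R_+;C^0(\partial\Omega))$. We write $\|d\|_\infty$ for its supremum over time and space; no bound on its derivatives is assumed. Let $h[t]:=Pd[t]$. A solution of (1), (2) is a function $u=h+w$ such that $u[0],u_t[0]\in L^\infty(\Omega)$ and $w\in C^0(\mathbb R_+;H_0^1)\cap C^1(\mathbb R_+;L^2)$ satisfies

$$\ddot w+(\mu+\sigma A)\dot w+Aw=-\ddot h-\mu\dot h\tag{3}$$

when tested against each $\phi_j$. By the usual energy argument, (3) has exactly one solution for each initial state in $H_0^1\times L^2$. The asymptotic gain in the mean $L^p$ norm is

$$\gamma_p(\Omega):=\sup\left\{\frac{\limsup_{t\to+\infty}[u[t]]_p}{\|d\|_\infty}:\ d\ne0,\ u\text{ solves (1), (2)}\right\}.\tag{4}$$

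The constant solution shows that $\gamma_p(\Omega)\ge1$.

**Remark 2.1:** For $k>0$, the function $u(t/k,x/k)$ solves the problem on $k\Omega$ with coefficients $(\mu/k,k\sigma)$. This rescaling preserves $\gamma_p$ and $\mu\sigma$.

*2.2. Frequency Analysis*

Define

$$\psi(s):=\frac{s(s+\mu)}{1+\sigma s},\qquad\text{so that}\qquad\psi(i\omega)=\frac{(\mu\sigma-1)\omega^2+i\omega(\mu+\sigma\omega^2)}{1+\sigma^2\omega^2}.\tag{5}$$

Let $\omega>0$, $\psi=\psi(i\omega)$ and $f\in C^0(\partial\Omega;\mathbb C)$. Since $\psi$ is not real, the disturbance $d=\operatorname{Re}(e^{i\omega t}f)$ has the periodic solution

$$u=\operatorname{Re}(e^{i\omega t}U),\qquad U=Pf-\psi(A+\psi)^{-1}Pf=A(A+\psi)^{-1}Pf.\tag{6}$$

The function $U$ is bounded, by elliptic bootstrapping. As in [11], each such solution gives a lower bound for the gain. In the sup norm, the best bound obtainable in this way is

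$$\gamma^{\sin}(\Omega):=\sup_{\omega>0,\ f\ne0}\frac{\|U\|_\infty}{\|f\|_\infty}\le\gamma_\infty(\Omega).$$

*2.3. Bounds in Terms of the Quality Factor*

The quality factors of a wavenumber $k>0$ and of a body are

$$q(k):=\frac{k}{\mu+\sigma k^2},\qquad Q:=\max_j q\big(\sqrt{\lambda_j}\big).\tag{7}$$

They satisfy

$$Q\le\frac1{\sigma\sqrt{\lambda_1}},\qquad\text{and}\qquad Q\le\frac1{2\sqrt{\mu\sigma}}\ \text{ if }\mu>0.\tag{8}$$

**Theorem 2.2:** *Let $\sigma>0$, $\mu\ge0$ and $\mu\sigma\le1$. Every body satisfies*

$$\gamma_p(\Omega)\le3+CQ(1+Q)^{n\alpha},\tag{9}$$

*and every convex body satisfies*

$$\gamma_p(\Omega)\le3+CQ(1+Q)^{(n-1)\alpha}.\tag{10}$$

The next theorem covers the remaining coefficients and explains the role of the value $\mu\sigma=1$.

**Theorem 2.3:** *Let $\sigma>0$, $\mu\ge0$. If $\mu\sigma\ge1$, then $\gamma_p(\Omega)=1$ for every body and every $p\in[2,\infty]$. If $\mu\sigma<1$ and $n\ge2$, then some body with smooth boundary has $\gamma_p(\Omega)>1$ for every $p\in[2,\infty]$.*

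The classical solutions considered in [11] are solutions in our sense, with $\Omega=(0,1)$ and $d(t,1)=0$. The case $n=1$ therefore gives the following.

**Corollary 2.4:** *The sup-norm asymptotic gain property, Assumption (H1) of [11], holds for all $\sigma>0$, $\mu\ge0$, with gain at most $3+CQ$.*

## 3. The Worst Shapes

*3.1. Lower Bounds*

In the next two theorems, $q_0$ is a sufficiently large constant depending only on $n$.

**Theorem 3.1:** *Let $n\ge1$, $\sigma>0$, $\mu\ge0$, $k>0$, and suppose that $q:=q(k)\ge q_0$. Then the box $\Omega=(0,\pi/k)\times(-q/k,q/k)^{n-1}$, for which $\lambda_1\ge k^2$, satisfies*

$$\gamma_p(\Omega)\ge c\,q^{1+(n-1)\alpha}.\tag{11}$$

**Theorem 3.2:** *Let $n\ge2$, $p\in[2,\infty]$, $\sigma>0$, $\mu\ge0$, $k>0$, and suppose that $q:=q(k)\ge q_0$. Then there is a body with smooth boundary and $\lambda_1\ge k^2/2$ such that the periodic solution for $d(t,x)=\cos(\sqrt5\,kt)$ satisfies*

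$$\gamma_p(\Omega)\ge\max_t\,[u[t]]_p\ge c\,q^{1+n\alpha}.\tag{12}$$

*3.2. Sharp Orders*

The upper and lower bounds combine to give our main result.

**Corollary 3.3:** *Let $0<\mu\sigma\le1$ and $p\in[2,\infty]$. With constants depending only on $n$,*

$$\sup_{\Omega\text{ convex}}\gamma_p(\Omega)\asymp(\mu\sigma)^{-\frac12-\frac{n-1}2\left(\frac12-\frac1p\right)}\qquad\text{for }n\ge1,\tag{13}$$

$$\sup_{\Omega}\gamma_p(\Omega)\asymp(\mu\sigma)^{-\frac12-\frac n2\left(\frac12-\frac1p\right)}\qquad\text{for }n\ge2.\tag{14}$$

*If instead $\mu=0$, both suprema are infinite. If $\mu=0$, $0<\sigma\le1$ and only bodies with $\lambda_1\ge1$ are admitted, then (13) and (14) hold with $\sigma^2$ in place of $\mu\sigma$.*

*3.3. A Limitation of Sinusoidal Inputs*

By Theorem 3.2, one sinusoid detects the order (14). Sinusoids can nevertheless miss the order of the gain on very simple shapes.

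**Theorem 3.4:** *Let $n=2$ and $0<\mu\sigma\le1$. Every rectangle satisfies $\gamma^{\sin}(\Omega)\le C(\mu\sigma)^{-1/2}$, while some rectangle satisfies $\gamma_\infty(\Omega)\ge c(\mu\sigma)^{-3/4}$.*

## 4. Proofs of Main Results

We start from an eigenfunction expansion, as in [11]. For $\lambda>0$, let $a(t,\lambda)$ and $b(t,\lambda)$ solve

$$\ddot y+\beta\dot y+\lambda y=0,\qquad\beta:=\mu+\sigma\lambda,\tag{15}$$

with $(y(0),\dot y(0))=(1,0)$ and $(0,1)$, respectively. Then $\dot a=-\lambda b$. Define

$$g:=\lambda(b+\sigma\dot b),\qquad z(t,\lambda):=\int_t^\infty g(\tau,\lambda)\,d\tau=a-\sigma\lambda b=a+\sigma\dot a.\tag{16}$$

The Laplace transform of $g$ is $\lambda/(\lambda+\psi(s))$.

By (3), $y=\langle u,\phi_j\rangle$ satisfies (15) with $\lambda=\lambda_j$ and right-hand side $\lambda_j\langle\sigma\dot h+h,\phi_j\rangle$. Variation of constants and one integration by parts give

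$$u[t]=a(t,A)u[0]+b(t,A)u_t[0]+(z-a)(t,A)h[0]+\int_0^tg(\tau,A)h[t-\tau]\,d\tau,\tag{17}$$

where the integral is understood coefficient by coefficient. We call the first three terms the transient.

If $f\ge0$ is bounded and harmonic, then $e^{-\tau A}f\le f$ by the maximum principle. Hence $e^{-\tau A}f$ is nonincreasing in $\tau$, that is, $Ae^{-\tau A}f\ge0$. For a real bounded harmonic $f$ we apply this to $\|f\|_\infty\pm f$ and obtain the pointwise relations

$$|Ae^{-\tau A}f|\le\|f\|_\infty\,Ae^{-\tau A}1,\qquad\int_0^\infty Ae^{-\tau A}1\,d\tau=1.\tag{18}$$

The proof of Theorem 2.2 uses two lemmas. Part (a) of the first is a standard multiplier estimate (compare [3,8]). We prove it because part (b) uses the same kernel bound.

**Lemma 4.1:** *Let $k>0$ and $L\ge1$. Let $F\in C^n(\mathbb R)$ be supported in $[k/2,2k]$, with $|F^{(l)}|\le M(L/k)^l$ for $0\le l\le n$.*

*(a) For every body and every $f\in L^\infty(\Omega)$, we have $[F(\sqrt A)f]_p\le CML^{n\alpha}\|f\|_\infty$.*

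*(b) If $\Omega$ is convex and $f$ is bounded and harmonic, then $[F(\sqrt A)f]_p\le CML^{(n-1)\alpha}\|f\|_\infty$.*

**Proof:** The case $p=2$ follows from the spectral theorem. Since $[v]_p\le[v]_2^{2/p}\|v\|_\infty^{1-2/p}$, it suffices to treat $p=\infty$. By dilation we may take $k=1$.

Let $H_x$ be the Dirichlet heat kernel at time $1$ with pole $x$, so that $0\le H_x(y)\le e^{-|x-y|^2/4}$. Put $G(\xi):=e^{\xi^2}F(|\xi|)$. Then

$$(F(\sqrt A)f)(x)=\langle K_x,f\rangle,\qquad K_x:=G(\sqrt A)H_x,\qquad\|K_x\|_2\le CM.$$

Fix an even Schwartz function $\eta$ whose Fourier transform is supported in $[-1/4,1/4]$ and equals $1$ near $0$. For $r\ge L$, let $G_r$ be the convolution of $G$ with $r\eta(r\,\cdot)$. Then $\|G_r\|_\infty\le CM$. The moments of $\eta$ of positive order vanish, so Taylor's formula gives $\|G-G_r\|_\infty\le CM(L/r)^n$.

The operator $G_r(\sqrt A)$ is a superposition of the operators $\cos(t\sqrt A)$ with $|t|\le r/4$. By finite propagation speed, it maps functions supported in the ball $B(x,r/2)$ to functions supported in $B(x,r)$. The $L^2$ norm of $H_x$ outside $B(x,r/2)$ is at most $Ce^{-r^2/32}$. Hence

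$$\|K_x\|_{L^2(\Omega\setminus B(x,r))}\le CM(L/r)^n+CMe^{-r^2/32}\le CM(L/r)^n.$$

Suppose that $S\subseteq\Omega$ satisfies $|S\cap B(x,r)|\le Cr^D$ for all $r\ge1$, where $0\le D\le n$. Applying the Cauchy-Schwarz inequality on $B(x,L)$ and on the surrounding dyadic shells, we get

$$\|K_x\|_{L^1(S)}\le CM\sum_{j\ge0}2^{-jn}(2^jL)^{D/2}\le CML^{D/2}.\tag{19}$$

The choice $S=\Omega$, $D=n$ proves (a).

For (b), let $\delta$ be the distance to $\partial\Omega$ and let $S:=\{y\in\Omega:\delta(y)<3\}$. Every point of $S\cap B(x,r)$ is within distance $3$ of the boundary of the convex set $\Omega\cap B(x,r)$. The inner parallel sets of this set are convex subsets of $B(x,r)$, so their surface areas are at most $Cr^{n-1}$. By the coarea formula, $|S\cap B(x,r)|\le Cr^{n-1}$. Thus (19) holds with $D=n-1$. It also holds for $A^{-1}K_x$, which is the kernel associated with $F(\xi)/\xi^2$.

By mollifying the indicator of $\{y\in\Omega:\delta(y)>2\}$, we obtain $\zeta\in C_c^\infty(\Omega;[0,1])$ with $\zeta=0$ for $\delta\le1$, $\zeta=1$ for $\delta\ge5/2$, and $|\nabla\zeta|+|\Delta\zeta|\le C$. (It may vanish identically.) Since $f$ is harmonic,

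$$\langle K_x,f\rangle=\langle K_x,(1-\zeta)f\rangle-\langle A^{-1}K_x,\,2\nabla\zeta\cdot\nabla f+f\Delta\zeta\rangle.$$

Both integrands vanish outside $S$, and $|\nabla f|\le C\|f\|_\infty$ where $\delta\ge1$. Therefore (19) gives (b). ◁

Next we split off two heat flows. Put $E_\rho(t):=\rho e^{-\rho t}$ and $\theta(\lambda):=\sigma\lambda/\beta$, and define $\mathcal R$ by

$$g(t,\lambda)=\theta E_{\sigma\lambda}(t)+(1-\theta)E_{\lambda/\mu}(t)+\mathcal R(t,\lambda).\tag{20}$$

When $\mu=0$, terms with the factor $1-\theta$ are omitted.

**Lemma 4.2:** *For $k>0$, let $L:=1+q(k)$ and*

$$M_k(t):=\max_{0\le l\le n}\ \max_{k/2\le\xi\le2k}(k/L)^l\left|\partial_\xi^l\big(\mathcal R(t,\xi^2)\big)\right|.$$

*Then $\int_0^\infty M_k(t)\,dt\le Cq(k)$, where $C$ depends only on $n$ and $\max(1,\mu\sigma)$.*

**Proof:** The assertion is invariant under the rescaling of Remark 2.1. So we take $k=1$, $q=1/(\mu+\sigma)$ and $\lambda\in[1/4,4]$. Then $1/4\le q\beta\le4$, and we may differentiate in $\lambda$ instead of $\xi$. In this proof, $O(\cdot)$ refers to the norm of $C^n([1/4,4])$. In particular, $1/\beta=O(q)$ and $\theta=O(1)$.

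Call a positive function $\rho(\lambda)$ *regular* if $\log(\rho(\lambda)/\rho(1))=O(1)$. For such $\rho$, both $E_\rho(t)$ and $(\rho\partial_\rho E_\rho)(t)$ are $O(\rho(1)e^{-c\rho(1)t})$. If $\rho$ and $\tilde\rho$ are regular, then so is $\rho^s\tilde\rho^{1-s}$ for $0\le s\le1$. Integrating along this path, we obtain

$$\int_0^\infty\|E_\rho(t)\|_{C^n}dt\le C,\qquad\int_0^\infty\|E_\rho(t)-E_{\tilde\rho}(t)\|_{C^n}dt\le C\|\log(\rho/\tilde\rho)\|_{C^n}.\tag{21}$$

The functions $\sigma\lambda$ and $\lambda/\mu$ are regular.

*Case 1: $q\le1/100$.* Here $\beta\ge25$. The characteristic roots of (15) are $-\rho_1$ and $-\rho_2$, where

$$\rho_2=\frac\beta2\left(1+\sqrt{1-4\lambda/\beta^2}\right)=\beta(1+O(q^2)),\qquad\rho_1=\lambda/\rho_2.$$

Both are regular. From $g(0,\lambda)=\sigma\lambda$ and $\int_0^\infty g\,dt=1$ we get

$$g=\vartheta E_{\rho_2}+(1-\vartheta)E_{\rho_1},\qquad\vartheta=\frac{\sigma\lambda-\rho_1}{\rho_2-\rho_1}=\theta+O(q^2).$$

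Moreover, $\max(\mu,\sigma)\ge1/(2q)$, and hence $\min(\mu,\sigma)\le Cq$.

If $\sigma\ge\mu$, it follows that $1-\theta=O(q^2)$ and $\log(\rho_2/(\sigma\lambda))=O(q^2)$. If $\mu>\sigma$, it follows that $\theta=O(q^2)$ and $\log(\mu\rho_1/\lambda)=O(q^2)$. Thus $\mathcal R$ equals $E_{\rho_2}-E_{\sigma\lambda}$ in the first case and $E_{\rho_1}-E_{\lambda/\mu}$ in the second, up to at most four terms $O(q^2)E_\rho$ with $\rho$ regular. By (21), $\int_0^\infty M_1\,dt\le Cq^2\le Cq$.

*Case 2: $q\ge1/100$.* Now $\sigma\le100$ and $\beta\le400$. The quadratic form

$$\dot y^2+\beta y\dot y+(\lambda+\beta^2/2)y^2$$

is uniformly equivalent to $y^2+\dot y^2$, and its derivative along (15) is $-\beta(\dot y^2+\lambda y^2)$. So the fundamental matrix of (15) has norm at most $Ce^{-ct/q}$.

The coefficient matrix of (15) is affine in $\lambda$ with bounded slope. By Duhamel's formula and induction, the $l$-th derivative in $\lambda$ of the fundamental matrix has norm at most $Ct^le^{-ct/q}$. Hence

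$$|\partial_\lambda^lg|\le C(1+t)^le^{-ct/q}\le CL^le^{-ct/(2q)},\qquad0\le l\le n.$$

Thus $g$ contributes at most $Cq$ to $\int_0^\infty M_1\,dt$. By (21), the two heat terms contribute at most $C\le100Cq$. ◁

**Proof of Theorem 2.2:** For later use, we first allow any value of $\mu\sigma$ and let $C$ depend on $\max(1,\mu\sigma)$.

Choose $\chi\in C_c^\infty((1/2,2))$ with $\sum_{k\in2^{\mathbb Z}}\chi(\xi/k)=1$ for $\xi>0$. The function $F(\xi)=\chi(\xi/k)\mathcal R(t,\xi^2)$ satisfies the assumptions of Lemma 4.1 with $M=CM_k(t)$ and $L=1+q(k)$.

The operator $F(\sqrt A)$ vanishes unless some $\sqrt{\lambda_j}$ lies in $(k/2,2k)$. In that case $q(k)\le2Q$, because $|kq'(k)|\le q(k)$. Also,

$$q(k)\le\min\left(\frac k\mu,\frac1{\sigma k}\right)\le2q(k).$$

Summing two geometric series, we find that the sum of $q(k)$ over the dyadic $k$ with $q(k)\le2Q$ is at most $16Q$.

Lemmas 4.1 and 4.2 now provide a function $m_p\ge0$ such that, for every bounded $f$,

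$$[\mathcal R(t,A)f]_p\le m_p(t)\|f\|_\infty,\qquad\int_0^\infty m_p(t)\,dt\le CQ(1+Q)^{n\alpha}.\tag{22}$$

For convex $\Omega$ and harmonic $f$, the same holds with $(n-1)\alpha$ in place of $n\alpha$.

The operator $I-\theta(A)=\mu(\mu+\sigma A)^{-1}$ is a contraction of $L^\infty$, so $\theta(A)$ has norm at most $2$. By (18), the two heat terms of (20) contribute at most $3\|d\|_\infty$ to the sup norm of the integral in (17). Together with (22), this bounds the mean $L^p$ norm of that integral by $\|d\|_\infty$ times the right-hand side of (9), or of (10) in the convex case.

It remains to show that the transient tends to zero. Since $\Omega$ is bounded, $e^{-tA}$ decays exponentially in the operator norm of $L^\infty$, and $A^{-1}$ is bounded on $L^\infty$. By (22) with $p=\infty$,

$$z(t,A)=\theta(A)e^{-\sigma tA}+(I-\theta(A))e^{-tA/\mu}+\int_t^\infty\mathcal R(\tau,A)\,d\tau$$

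is bounded and tends to zero in that norm. By (16),

$$a(t,A)=e^{-t/\sigma}I+\frac1\sigma\int_0^te^{-(t-\tau)/\sigma}z(\tau,A)\,d\tau,\qquad b(t,A)=\frac1\sigma A^{-1}(a-z)(t,A),$$

so these operators tend to zero as well. Hence the transient tends to zero in the sup norm, for all $\sigma>0$, $\mu\ge0$. When $\mu\sigma\le1$ the constants depend only on $n$, which proves the theorem. ◁

For the perforated examples we use the density theorem of Dal Maso and Mosco [6]; see [4] for periodic perforations and [5] for an explicit construction. Let $\mathcal O\subset\mathbb R^n$, $n\ge2$, be a body with smooth boundary, and let $0\le V\in L^\infty(\mathcal O)$. For an open set $\Omega\subseteq\mathcal O$, we regard resolvents of $A_\Omega$ as operators on $L^2(\mathcal O)$, by restriction and extension by zero. The theorem states:

*There are open sets $\Omega_j\subseteq\mathcal O$ such that $A_{\Omega_j}^{-1}f\to(A_{\mathcal O}+V)^{-1}f$ in $L^2(\mathcal O)$ for every $f\in L^2(\mathcal O)$.*

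**Lemma 4.3:** *The sets $\Omega_j$ can be chosen with smooth boundaries, and hence with finitely many components, in such a way that $(A_{\Omega_j}+\psi)^{-1}\to(A_{\mathcal O}+V+\psi)^{-1}$ in operator norm for $\psi=0$ and for every non-real $\psi$.*

**Proof:** The self-adjoint operators $T_j:=A_{\Omega_j}^{-1}-(A_{\mathcal O}+V)^{-1}$ map the unit ball into a fixed bounded subset of $H_0^1(\mathcal O)$, which is relatively compact in $L^2$. They tend to zero uniformly on this subset. Hence $\|T_j\|^2=\|T_j^2\|\to0$.

Along an increasing exhaustion of $\Omega_j$ by smooth open sets, the inverse Laplacians converge strongly to $A_{\Omega_j}^{-1}$, and therefore in norm by the same argument. So we may take $\Omega_j$ smooth. The identity $(A+\psi)^{-1}=A^{-1}(I+\psi A^{-1})^{-1}$ gives the result for non-real $\psi$. ◁

**Proof of Theorem 2.3:** Suppose that $\mu\sigma\ge1$. We use subordination to the heat flow (see [16] for this method). We have

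$$\psi(s)=\frac s\sigma+\frac{\mu\sigma-1}{\sigma^2}\left(1-\frac1{1+\sigma s}\right).$$

Hence $e^{-\tau\psi(s)}$ is the Laplace transform of a probability measure $\pi_\tau$ on $\mathbb R_+$, namely a shifted compound Poisson law. Since $\lambda/(\lambda+\psi)=\int_0^\infty\lambda e^{-\lambda\tau}e^{-\tau\psi}d\tau$, the integral in (17) equals

$$\int_0^\infty Ae^{-\tau A}\left(\int_{[0,t]}h[t-s]\,\pi_\tau(ds)\right)d\tau.$$

The inner integral is harmonic and bounded by $\|d\|_\infty$. By (18), the whole expression is bounded by $\|d\|_\infty$. The transient tends to zero by the preceding proof. Therefore $\gamma_p(\Omega)=1$.

Suppose now that $\mu\sigma<1$ and $n\ge2$, and put $\psi=\psi(i)$. By (5), $\operatorname{Re}\psi<0$. So there are constants $V>0$ and $t_0\ge0$ such that $e^{it_0}V/(V+\psi)$ is real and greater than $1$.

Let $\mathcal O=B(0,R)$ and $W=-\psi(A_{\mathcal O}+V+\psi)^{-1}1$. Dilation to the unit ball replaces $A_{\mathcal O}$ by $R^{-2}A_{B(0,1)}$. By the spectral theorem, $[1+W-V/(V+\psi)]_2\to0$ as $R\to+\infty$. Fix $R$ so large that $\operatorname{Re}(e^{it_0}(1+W))$ has mean square greater than $1$ on $\mathcal O$.

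By Lemma 4.3, the same is true with $W_j=-\psi(A_{\Omega_j}+\psi)^{-1}1$ in place of $W$, for large $j$. Outside $\Omega_j$ the function $\operatorname{Re}(e^{it_0}(1+W_j))$ equals $\cos t_0$. Its mean square must therefore exceed $1$ on some component $\Omega$ of $\Omega_j$. By (6), $\gamma_p(\Omega)\ge\gamma_2(\Omega)>1$. ◁

**Proof of Theorem 3.1:** By Remark 2.1 we take $k=1$, so that $\mu+\sigma=1/q$. Write $m=n-1$ and $x=(x_1,x')$. When $m=0$, the variables $x'$ and $\xi$ below are absent and $\chi=1$.

Let $Z:=(\pi/q)(\mathbb Z+\frac12)^m$. For a real radial $\Theta\in C_c^\infty(\mathbb R^m)$, let $\check\Theta(x'):=(2\pi)^{-m}\int\Theta(\xi)e^{i\xi\cdot x'}d\xi$. Poisson summation gives

$$(\Sigma\Theta)(x'):=(2q)^{-m}\sum_{\xi\in Z}\Theta(\xi)\prod_{j=1}^m\cos(\xi_jx'_j)=\sum_{l\in\mathbb Z^m}(-1)^{l_1+\dots+l_m}\check\Theta(x'+2ql).\tag{23}$$

Fix a nonzero real radial $\chi\in C_c^\infty(\{|\xi|<1\})$ and set $\Phi(x):=\sin(x_1)(\Sigma\chi)(x')$. By (23), $\|\Phi\|_1+\|\Phi\|_\infty\le C$. Hölder's inequality therefore gives

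$$|\langle v,\Phi\rangle|\le C\|v\|_p\le Cq^{m/p}[v]_p\qquad\text{for all }v\in L^p(\Omega).\tag{24}$$

For $\xi\in Z$, the function $\phi=\sin(x_1)\prod_j\cos(\xi_jx_j')$ is an eigenfunction of $A$ with eigenvalue $\lambda=1+|\xi|^2$. Let $d$ be smooth, with compact support in the product of the time interval $(0,q)$ and the open face $x_1=0$. By Green's formula, $\lambda\langle h,\phi\rangle$ is the integral of $d\prod_j\cos(\xi_jx'_j)$ over that face. For the solution starting from rest, (17) then yields

$$\langle u[q],\Phi\rangle=\int_0^q\int_{(-q,q)^m}\mathcal K(t,x')\,d(q-t,(0,x'))\,dx'dt,\tag{25}$$

where $\mathcal K[t]:=\Sigma\Theta_t$ and $\Theta_t(\xi):=\chi(\xi)g(t,\lambda)/\lambda$.

For $\lambda\in[1,2]$ and large $q$,

$$\frac{g(t,\lambda)}\lambda=\frac{\operatorname{Im}\big((1+\sigma s)e^{st}\big)}{\operatorname{Im}s},\qquad s=-\frac\beta2+i\sqrt{\lambda-\beta^2/4}.\tag{26}$$

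The function $s-i\sqrt\lambda$ and each of its derivatives in $\lambda$ are $O(1/q)$. So for $0\le t\le q$, the function $\Theta_t$ is the imaginary part of $e^{it\sqrt{1+|\xi|^2}}$ times an amplitude which is supported in the unit ball and bounded in every $C^l$ norm, uniformly in $t,\mu,\sigma$.

On the unit ball, $\sqrt{1+|\xi|^2}$ has a positive definite Hessian and a gradient of length at most $1/\sqrt2$. Stationary and non-stationary phase [20, Chapter VIII] give, for $q/2\le t\le q$,

$$|\check\Theta_t(x')|\le Cq^{-m/2}\ \text{ for all }x',\qquad|\check\Theta_t(x')|\le C|x'|^{-m-1}\ \text{ for }|x'|\ge q.$$

By (23), $\|\mathcal K[t]\|_\infty\le Cq^{-m/2}$ for these $t$.

Since $\beta t/2\le1$ for $t\le q$, formula (26) also gives $\int_{q/2}^q(g/\lambda)^2dt\ge cq$. By Parseval's identity and the convergence of Riemann sums,

$$\int_{q/2}^q\|\mathcal K[t]\|_2^2\,dt\ge cq\,(2q)^{-m}\sum_{\xi\in Z}\chi(\xi)^2\ge cq.$$

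Dividing by the uniform bound, we obtain $\int_{q/2}^q\|\mathcal K[t]\|_1dt\ge cq^{1+m/2}$. Approximating the sign of $\mathcal K$ in (25) and using (24), we find a pulse $d$ as above with $\|d\|_\infty\le1$ and

$$[u[q]]_p\ge cq^{1+m/2-m/p}=cq^{1+m\alpha}.$$

For $t>q$ the response to this pulse is $-\int_0^qz(t-\tau,A)\dot h[\tau]\,d\tau$, which tends to zero in the sup norm. Repeat the pulse infinitely often without overlap. Choose the gaps so long that, at the end of the $j$-th pulse, all earlier pulses together contribute at most $1/j$. The resulting disturbance proves (11). ◁

**Proof of Theorem 3.2:** Again we take $k=1$ and $\mu+\sigma=1/q$. We construct a potential with a mode that keeps a fixed fraction of its $L^2$ mass in a region of unit size and yet has a large integral.

*Step 1: A layered medium.* Let $J$ be a large integer. Define a step function $\nu:[0,R]\to\{1,2\}$ by placing, in this order:

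- $J$ *mirror cells*, each consisting of an interval of length $\pi/4$ with $\nu=2$, followed by one of length $\pi/2$ with $\nu=1$;
- $4^J$ *collector cells*, each consisting of an interval of length $\pi$ with $\nu=1$, followed by one of length $\pi/2$ with $\nu=2$.

Then $R\asymp4^J$. For the equation $f''+\nu^2f=0$, the transfer matrix acting on $(f,f')$ is $\operatorname{diag}(-2,-1/2)$ across a mirror cell and the identity across a collector cell.

Let $f$ and $\tilde f$ be the solutions with initial values $(0,1)$ and $(1,0)$. Then $f(R)=0$, and $|f|\le C2^{-j}$ on the $j$-th mirror cell. On each collector cell, $|f|\le2^{-J}$ and the integral of $f$ is $(2-\frac12)(-\frac12)^J$. Also, $|\tilde f|\le C2^J$ everywhere. Consequently,

$$\int_0^{\pi/4}f^2dr=\frac\pi{32},\qquad\|f\|_2\le C,\qquad\|\tilde f\|_2\le CR.\tag{27}$$

Next we integrate $f$ against $(n+r)^{(n-1)/2}$. The mirror cells together contribute $O(1)$. A collector cell starting at $r_l$ contributes

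$$(-\tfrac12)^J\left(\tfrac32(n+r_l)^{(n-1)/2}+O\big((n+r_l)^{(n-3)/2}\big)\right).$$

Summing over the cells, we obtain for large $J$

$$\left|\int_0^Rf(r)(n+r)^{(n-1)/2}dr\right|\ge2^{-J}\left(cR^{(n+1)/2}-CR^{(n-1)/2}\right)-C\ge cR^{n/2}.\tag{28}$$

*Step 2: A spectral gap.* The Dirichlet operator $\mathcal H=-d^2/dr^2+5-\nu^2$ on $(0,R)$ has the simple eigenvalue $5$, with eigenfunction $f$. Let $v$ be a normalized eigenfunction with eigenvalue $5+\delta$, $\delta\ne0$. By variation of constants,

$$v(r)=v'(0)f(r)-\delta\int_0^r\big(f(r)\tilde f(s)-\tilde f(r)f(s)\big)v(s)\,ds.$$

The integral operator has Hilbert-Schmidt norm at most $2\|f\|_2\|\tilde f\|_2\le CR$, an estimate familiar from subordinacy theory [10]. We take the scalar product with $v$ and use $\langle f,v\rangle=0$. This gives

$$|\delta|\ge c_1/R,\tag{29}$$

where $c_1>0$ is an absolute constant.

*Step 3: Resonance in a spherical shell.* Let

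$$\mathcal O:=\{n<|x|<n+R\},\qquad S:=\{n<|x|<n+\pi/4\},$$

$$V(x):=5-\nu(|x|-n)^2-\frac{(n-1)(n-3)}{4|x|^2}.$$

Then $3/4\le V\le17/4$. Up to a constant factor, the map $v\mapsto|x|^{-(n-1)/2}v(|x|-n)$ is a unitary equivalence between $\mathcal H$ and the radial part of $A_{\mathcal O}+V$. Let $\phi$ be the normalized eigenfunction corresponding to $f$. By (27) and (28),

$$\|\phi\|_{L^2(S)}\ge c,\qquad|\langle1,\phi\rangle|\ge cR^{n/2}.\tag{30}$$

Put $\psi=\psi(i\sqrt5)$. Then

$$\psi+5=\frac{i\sqrt5\,(\mu+5\sigma)}{1+i\sqrt5\,\sigma},\qquad\text{so}\qquad0<|\psi+5|\le12/q.$$

Let $\varepsilon\in(0,c_1/24]$ be a constant, to be fixed below, and take the largest $J$ for which $R\le\varepsilon q$. For $q$ large in terms of $\varepsilon$ and $n$, estimate (28) applies, $R\ge\varepsilon q/4$, and $4\le|\psi|\le6$. By (29), every radial eigenvalue other than $5$ is at distance at least $c_1/(2R)$ from $-\psi$. The constant function is radial and has $L^2$ norm at most $CR^{n/2}$. Therefore

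$$W:=-\psi(A_{\mathcal O}+V+\psi)^{-1}1=-\frac{\psi\,\langle1,\phi\rangle}{5+\psi}\,\phi+\tilde W,\qquad\|\tilde W\|_2\le CR^{1+n/2}.$$

By (30), $\|W\|_{L^2(S)}\ge(cq-CR)R^{n/2}$, with $c$ and $C$ independent of $\varepsilon$. We fix $\varepsilon$, depending only on $n$, so small that $CR\le cq/2$. Then

$$\|W\|_{L^2(S)}\ge cq^{1+n/2}.\tag{31}$$

*Step 4: Replacing the potential by holes.* Apply Lemma 4.3 to $\mathcal O$ and $V$. For large $j$, we have $\lambda_1(\Omega_j)\ge1/2$, and $W_j:=-\psi(A_{\Omega_j}+\psi)^{-1}1$ satisfies (31) with $c/2$ in place of $c$.

Since $|S|\le C$ and $|\Omega_j|\le Cq^n$, the mean $L^p$ norm of $W_j$ over $\Omega_j$ is at least $cq^{1+n/2-n/p}=cq^{1+n\alpha}$. The same bound then holds over some component $\Omega$ of $\Omega_j$, and $\lambda_1(\Omega)\ge1/2$.

By (6), the periodic solution on $\Omega$ is $u=\operatorname{Re}(e^{i\sqrt5t}(1+W_j))$. Hence $\max_t[u[t]]_p\ge\frac12([W_j]_p-1)$, which gives (12) when $q_0$ is large. ◁

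**Proof of Corollary 3.3:** The upper bounds follow from (8) and Theorem 2.2. For the lower bounds with $\mu>0$, apply Theorems 3.1 and 3.2 with $k=\sqrt{\mu/\sigma}$, for which $q(k)=1/(2\sqrt{\mu\sigma})$. If $q(k)<q_0$, use $\gamma_p\ge1$ instead.

For $\mu=0$ we have $q(k)=1/(\sigma k)$. Letting $k\to0$ shows that the unrestricted suprema are infinite. The choice $k=\sqrt2$ gives the lower bounds for bodies with $\lambda_1\ge1$. ◁

**Proof of Theorem 3.4:** The second assertion follows from Theorem 3.1, as in the preceding proof. For the first, let $U$ be given by (6) with $\|f\|_\infty=1$. We show that

$$\|U\|_\infty\le C\,\frac{|\psi|}{\operatorname{Im}\psi}.\tag{32}$$

This suffices, because (5) gives $|\psi|/\operatorname{Im}\psi\le1+(1-\mu\sigma)q(\omega)\le2(\mu\sigma)^{-1/2}$.

Let $\Lambda:=|\psi|$ and $U_0:=A(A+\Lambda)^{-1}Pf$. The maximum principle gives $\|U_0\|_\infty\le1$. By Green's formula, $\langle U-U_0,\phi_j\rangle$ equals $(\lambda_j+\psi)^{-1}-(\lambda_j+\Lambda)^{-1}$ times the integral of $f$ against the inward normal derivative of $\phi_j$. So $U-U_0$ is a sum of four contributions, one from each side, and it is enough to estimate one of them.

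A dilation multiplies $\psi$ by a positive number and leaves (32) unchanged. We may therefore take $\Omega=(0,\pi)\times(0,\ell)$ and consider the side $x_1=0$. If $A_2$ denotes the Dirichlet operator $-d^2/dx_2^2$ on $(0,\ell)$, the contribution of this side is

$$\sum_{j\ge1}\frac{2j}\pi\sin(jx_1)\,T_jf(0,\cdot),\qquad T_j:=(A_2+j^2+\psi)^{-1}-(A_2+j^2+\Lambda)^{-1}.\tag{33}$$

For $\operatorname{Re}\zeta>0$, the operator $(A_2+\zeta^2)^{-1}$ convolves the odd periodic extension with $e^{-\zeta|x_2|}/(2\zeta)$. Its norm on $L^\infty$ is thus at most $1/(|\zeta|\operatorname{Re}\zeta)$. This quantity is at most $2/|\operatorname{Im}\zeta^2|$, and it is at most $1/\operatorname{Re}\zeta^2$ when $\operatorname{Re}\zeta^2>0$.

For $j^2\le2\Lambda$ we obtain $\|T_j\|\le3/\operatorname{Im}\psi$. For $j^2>2\Lambda$ the resolvent identity gives $\|T_j\|\le4\Lambda j^{-4}$. Hence the sup norm of (33) is at most

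$$\frac C{\operatorname{Im}\psi}\sum_{j^2\le2\Lambda}j+C\Lambda\sum_{j^2>2\Lambda}j^{-3}\le\frac{C\Lambda}{\operatorname{Im}\psi}+C.$$

This proves (32). ◁

## 5. Illustration of the Theorem Statements

Table 1 lists the orders given by Corollary 3.3 for the two norms studied in [11].

| Dimension | Mean $L^2$ norm, convex or all bodies | Sup norm, convex bodies | Sup norm, all bodies |
|---|---|---|---|
| $n=1$ | $(\mu\sigma)^{-1/2}$ | $(\mu\sigma)^{-1/2}$ | $(\mu\sigma)^{-1/2}$ |
| $n=2$ | $(\mu\sigma)^{-1/2}$ | $(\mu\sigma)^{-3/4}$ | $(\mu\sigma)^{-1}$ |
| $n=3$ | $(\mu\sigma)^{-1/2}$ | $(\mu\sigma)^{-1}$ | $(\mu\sigma)^{-5/4}$ |

**Table 1:** Order of the worst asymptotic gain for $0<\mu\sigma\le1$. For $n=1$ every body is convex.

The exponents have an informal interpretation. The waves with the highest quality factor have wavelength of order $\sqrt{\sigma/\mu}$, and they travel a distance of order $1/\mu$ before they decay. The ratio of these lengths is of order $q=1/(2\sqrt{\mu\sigma})$. Resonance contributes one factor $q$ in every norm.

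In the sup norm, focusing contributes a second factor. It is the square root of the number of wavelength-sized cells, within distance $1/\mu$ of the observation point, that meet the boundary. This number is at most of order $q^{n-1}$ for a convex body, while a perforated body can have of order $q^n$ such cells.

The two examples reach these counts. The box of Theorem 3.1 has thickness $\pi\sqrt{\sigma/\mu}$ and width $1/\mu$. The design of Theorem 3.2 has a mirror of about $\log q$ cells and a collector whose radius is of order $1/\mu$. The thickness of the mirror is chosen so that the cavity and the collector hold comparable parts of the resonant mode.

## 6. Concluding Remarks

For $\mu,\sigma>0$, we have determined, up to dimensional constants, the largest boundary-to-displacement gain of (1), (2) over all bodies and over convex bodies, in the mean $L^p$ norms with $2\le p\le\infty$. For $p=2$ the order is that of a string in every dimension. For $p>2$ it grows with the dimension, and for $n\ge2$ convexity lowers it.

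The shapes in our lower bounds depend on $\mu$ and $\sigma$, so the results do not give the exact small-damping rate for a fixed body. We have also not determined the best constants, or the worst order for convex bodies whose boundary moves rigidly.
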